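# Revealed Contexts: An Agreement Theorem for Forward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Rationality and Common Strong Belief in Rationality (RCSBR) in finite dynamic games where each player reasons within a type structure (a "context") of her own, which she treats as if it were shared. We show that a belief hierarchy satisfying RCSBR reveals everything about its context that matters for RCSBR. This yields an agreement theorem. Suppose that the players satisfy RCSBR in their own contexts, and that no context rules out the opponents' true beliefs, up to a finite order that depends only on the game. Then play lies in a single Full Strong Best-Reply Set, as it does under a common context. If, in addition, one player entertains all hierarchies, play is strongly rationalizable. With perfect information and no relevant ties, these hypotheses give a Nash outcome and the backward induction outcome, respectively. We determine exactly who must not rule out whom for the agreement theorem to hold in all games. For two players, our bound on the order is optimal in the worst case up to an additive constant.

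## 1 Introduction

### 1.1 Motivation & Results

An analyst watches Ann and Bob play the game in Figure 1, and sees Ann enter and Bob stop. She trusts that both reason by forward induction. What can she infer?

```
 Ann ---In---> Bob ---Go---> Ann ---Across---> (3,3)
  |             |             |
 Out           Stop          Down
  |             |             |
(2,2)         (1,1)         (0,0)
```

*Figure 1: The common-interest centipede of Battigalli and Friedenberg (2012).*

The standard formalization of forward induction is RCSBR (Battigalli and Siniscalchi, 2002). It is defined relative to a *context*: a belief-closed set of belief hierarchies, from which players draw their explanations of observed moves. If the context is common, play lies in a Full Strong Best-Reply Set, or FSBRS (Battigalli and Friedenberg, 2012). This excludes what the analyst saw. Guarino and Ziegler (2022) give each player a context of her own. Play can then combine coordinates of different FSBRSs, and the observation becomes possible.

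Their explanation has two features. The players' contexts are *different*, and Bob's context is *false*, since it omits the hierarchy that Ann holds. It matters which feature is responsible. If mere difference is enough, the classical predictions rest on a strong common knowledge assumption. If falsity is needed, they rest only on players not ruling out the truth.

The difficulty is that a context can contain a hierarchy and still misjudge it. Whether Bob satisfies RCSBR depends on which explanations were available to him, and Ann assesses this in her context, not in his. It thus seems possible for each player to conceive of the other's true hierarchy and to dismiss it as that of a bounded reasoner. We show that this cannot happen. All our results concern finite games with perfect recall and no chance moves.

1. **Hierarchies reveal contexts (Theorem 1).** A context matters for RCSBR only through its *signature*, which lists the information sets compatible with each level of reasoning. The signature can be read off any one hierarchy that satisfies RCSBR in the context. Hence such a hierarchy satisfies RCSBR in every smaller context that contains it, even though strong belief is not monotonic.

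2. **A common context is unnecessary (Theorem 2).** Suppose that the players satisfy RCSBR in their own contexts, and that each context contains a type qualitatively like each opponent's true type up to order $\kappa=\sum_j(|S_j|-1)+2$, where $S_j$ is $j$'s strategy set. Then the behavioral implications are exactly those of a common context. We also characterize the networks along which this requirement suffices in all games. For two players, $\kappa$ cannot in general be lowered by more than four (Proposition 1).

3. **One complete context is enough (Theorem 3).** Suppose that one player entertains all hierarchies, and that the others do not rule out her true type up to order $\kappa$. If all satisfy RCSBR in their own contexts, play is strongly rationalizable.

4. **Correct forecasts are a conclusion (Theorem 4).** Take a perfect-information game of depth $d$ without relevant ties. If the players satisfy RCSBR in their own contexts and do not rule out the truth up to order $d+2$ along a strongly connected network, all contexts predict the same path. That path is played, and it is a Nash outcome.

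The idea is as follows. A player who explains every move as well as her context allows must have a best explanation in mind at every information set. Any belief-closed context that contains her type contains those explanations. So a context can contain her and misjudge her only if, at the first level where it disagrees with her own context, it explains strictly *more* moves. That cannot hold all the way around a cycle of players. For the finite-order results there may be no common context to appeal to, and we build the FSBRS directly from the finite-order patterns of belief that the contexts share.

### 1.2 Related Literature

We adopt the model of Guarino and Ziegler (2022), which develops a suggestion of Brandenburger and Friedenberg (2010, Section 8.1). They characterize behavior across all profiles of player-specific contexts. Theorem 2 shows that every prediction they obtain beyond the common case requires some player to exclude the truth, and to do so at a bounded order. Battigalli and Siniscalchi (2002), Battigalli and Friedenberg (2012), and Battigalli and Prestipino (2013) assume a single type structure. So does Catonini (2019), who varies the priority that players give to shared belief restrictions. Piermont and Zuazo-Garin (2021) show that forward induction is fragile to higher-order disagreement about payoff states. Here payoffs are commonly known.

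The signature is a context-relative version of the ranking behind the best rationalization principle of Battigalli (1996). Perea (2012) captures context-free forward induction in finite models, by requiring them to contain enough rationalizing types. Theorem 1 shows that, for an arbitrary context, any one RCSBR hierarchy carries enough such types with it. Friedenberg and Keisler (2021) and De Vito (2022) compare type structures that generate the *same* hierarchies. We compare structures that generate different ones. The decreasing sequences of strategy sets in our proofs are related to the best-response sequences of Brandenburger, Danieli and Friedenberg (2021).

Replacing common knowledge by a mutual condition follows Aumann and Brandenburger (1995), and imposing it along a network follows Bach and Tsakas (2014). Those papers assume that conjectures are known. We assume only that they are not ruled out. Unlike the grain of truth of Kalai and Lehrer (1993), this does not require the truth to have positive probability.

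### 1.3 Synopsis

Section 2 recalls the framework. Section 3 introduces signatures and correctness. Section 4 states the main results, and Section 5 examines the bound on the order. Section 6 discusses the assumptions. Proofs are in Appendix A.

## 2 Background Knowledge

### 2.1 Game-Theoretical Framework

Fix a finite dynamic game $\Gamma$ with perfect recall and no chance moves. The player set is $I$, with $n:=|I|\ge2$. Simultaneous moves and inactive players are allowed. Let $S_i$ be the set of reduced strategies of player $i$ and $u_i$ her payoff function. Let $H_i^\varnothing$ consist of her information sets and the initial history $\varnothing$. For $h\in H_i^\varnothing$, let $S_i(h)$ and $S_{-i}(h)$ be the sets of own strategies and of opponents' profiles that allow $h$.

A *conditional probability system* (CPS) $\mu$ of player $i$ assigns to each $h\in H_i^\varnothing$ a probability measure $\mu(\cdot|h)$ on $S_{-i}(h)$, such that
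$$\mu(A|h)=\mu(A|h')\,\mu(S_{-i}(h')|h)\quad\text{whenever }A\subseteq S_{-i}(h')\subseteq S_{-i}(h).$$
It *strongly believes* $Q_{-i}\subseteq S_{-i}$ if $\mu(Q_{-i}|h)=1$ whenever $Q_{-i}\cap S_{-i}(h)\ne\emptyset$. A strategy is a *sequential best reply* to $\mu$ if, at each information set $h$ of $i$ that it allows, it maximizes expected payoff under $\mu(\cdot|h)$ within $S_i(h)$. The set $\rho_i(\mu)$ of sequential best replies is nonempty.

### 2.2 Solution Concepts

**Definition 1.** A product set $F\subseteq S$ is an *FSBRS* if, for every $i$ and $s_i\in F_i$, some CPS $\mu$ strongly believes $F_{-i}$ and satisfies $s_i\in\rho_i(\mu)\subseteq F_i$.

A product set $M$ is a *misaligned FSBRS* (MFSBRS) if there is an FSBRS $F\supseteq M$ such that, for every $i$ and $s_i\in M_i$, some CPS $\mu$ strongly believes $F_{-i}$ and satisfies $s_i\in\rho_i(\mu)\subseteq M_i$.

The second notion is due to Guarino and Ziegler (2022). It describes the behavior of a selection of the types of a *common* context.

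Let $SR^0:=S$. Let $SR_i^{m+1}$ consist of the sequential best replies to CPSs that strongly believe each of $SR^0_{-i},\dots,SR^m_{-i}$. The profiles in $SR^\infty:=\bigcap_m SR^m$ are *strongly rationalizable* (Pearce, 1984; Battigalli, 1997).

### 2.3 Hierarchies of Beliefs & Contexts

Let $T^*=\prod_jT_j^*$ be the universal type structure of Battigalli and Siniscalchi (1999). Each $T_i^*$ is compact metrizable. Its elements, called *types*, are the belief hierarchies of $i$ that satisfy coherency and common belief in coherency. A type $t_i$ determines a CPS $(\beta_{i,h}(t_i))_{h\in H_i^\varnothing}$ on $S_{-i}\times T^*_{-i}$. The marginal on $S_{-i}$ is its *first-order CPS*, and $\rho_i(t_i)$ denotes the set of sequential best replies to it.

Type $t_i$ *believes* a Borel set $A$ *at* $h$ if $\beta_{i,h}(t_i)(A)=1$. It *initially believes* $A$ if it does so at $\varnothing$. We write $\mathrm{Bel}_{i,h}(A)$ for the set of pairs $(s_i,t_i)$ such that $t_i$ believes $A$ at $h$.

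A *context* is a product $T=\prod_jT_j$ of nonempty compact sets $T_j\subseteq T_j^*$ such that every $t_j\in T_j$ believes $S_{-j}\times T_{-j}$ at every $h\in H_j^\varnothing$. Equivalently, the supports of these beliefs lie in $S_{-j}\times T_{-j}$. Hence any intersection of contexts that have a type in common is a context.

### 2.4 Interactive Epistemology

Let $\mathrm{Rat}_i:=\{(s_i,t_i):s_i\in\rho_i(t_i)\}$. For a context $T$, set $R_i^1(T):=\mathrm{Rat}_i\cap(S_i\times T_i)$. For $m\ge1$, set
$$D_i^m(T):=\{h\in H_i^\varnothing:\ R^m_{-i}(T)\cap(S_{-i}(h)\times T_{-i})\ne\emptyset\},$$
$$R_i^{m+1}(T):=R_i^m(T)\cap\bigcap_{h\in D_i^m(T)}\mathrm{Bel}_{i,h}\big(R^m_{-i}(T)\big),$$
with the convention that $R_i^{m+1}(T)=\emptyset$ if $R_{-i}^m(T)=\emptyset$. This is the usual iteration of strong belief in rationality.

The *level* of $t_i\in T_i$ in $T$ is the supremum of the $m$ such that $(s_i,t_i)\in R_i^m(T)$ for some, and hence every, $s_i\in\rho_i(t_i)$. A type *satisfies RCSBR in $T$* if its level is infinite. We write $R^\infty(T):=\bigcap_m\prod_jR_j^m(T)$.

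We use two published results.

* **(F1)** For $1\le m\le\infty$, $\mathrm{proj}_SR^m(T^*)=SR^m\neq\emptyset$ (Battigalli and Siniscalchi, 2002, Proposition 6).
* **(F2)** In a perfect-information game without relevant ties, every profile in $SR^\infty$ induces the backward induction outcome (Battigalli, 1997, Theorem 4).

A perfect-information game has *no relevant ties* if, whenever two terminal histories diverge at a move of $j$, they give $j$ different payoffs.

### 2.5 Player-Specific Contexts

**Definition 2 (Scenario).** A *scenario* gives each player $i$ a context $T^i$ and a set $T_i^\heartsuit\subseteq T_i^i$ of *real types*, at least one of which satisfies RCSBR in $T^i$. Its *play* is $M:=\prod_iM_i$, where
$$M_i:=\bigcup\{\rho_i(t_i):\ t_i\in T_i^\heartsuit\text{ satisfies RCSBR in }T^i\}.$$

In the language of Guarino and Ziegler (2022), $T^i$ is a separating type structure for $i$, and $M$ is the projection of real RCSBR on strategies, assumed nonempty.

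**Example 1 (Running Example).** In Figure 1, let the *narrow context* have one type per player. Ann's type initially believes *Stop*. Bob's type initially believes *Out*, and believes *In-Down* after *In*. The unique best replies are *Out* and *Stop*. Neither allows a non-initial information set of the opponent, so both types satisfy RCSBR.

Give Bob this context and his type in it. Give Ann the context $T^*$ and a type that satisfies RCSBR there. Play is (*In-Across*, *Stop*). This profile lies in no FSBRS $F$. Indeed, *In-Down* is never a best reply, so if *In-Across* belongs to $F_a$, Bob must believe *In-Across* after *In* and play *Go*.

## 3 Derived Objects

### 3.1 Signatures

A *signature* is a family $D=(D_j^m)_{j\in I,\,m\ge1}$ with $D_j^m\subseteq H_j^\varnothing$. We write $D^m:=(D_j^m)_{j\in I}$ and compare such tuples coordinatewise. The signature of a context $T$ is the family $D(T)$ from Section 2.4.

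A signature defines Borel events in the universal type structure:
$$E_j^1[D]:=\mathrm{Rat}_j,\qquad E_j^{m+1}[D]:=E_j^m[D]\cap\bigcap_{h\in D_j^m\cup\{\varnothing\}}\mathrm{Bel}_{j,h}\big(E^m_{-j}[D]\big).$$
Note that $E^m[D]$ depends only on $D^1,\dots,D^{m-1}$.

**Lemma 1.** *For every context $T$, player $j$ and $m\ge1$,*
$$R_j^m(T)=E_j^m[D(T)]\cap(S_j\times T_j).$$

**Remark 1.** The proof of Lemma 1 applies to any type structure, once $E^m$ is pulled back along the belief-preserving map from types to hierarchies. By induction on $m$, the signature then depends only on the set of hierarchies that the structure generates. We may therefore describe finite contexts by labelled types. For finite games, this also gives the invariance of RCSBR across hierarchy-equivalent structures conjectured by De Vito (2022).

We next attach a signature to a single type, with no reference to a context.

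**Definition 3 (Revealed Signature).** The signature $D[t_i]$ *revealed* by $t_i\in T_i^*$ is defined by recursion on $m$. Let $E^m$ be the event determined by $D^1[t_i],\dots,D^{m-1}[t_i]$, and set
$$D_i^m[t_i]:=\{h\in H_i^\varnothing:\ t_i\text{ believes }E^m_{-i}\text{ at }h\},$$
$$D_j^m[t_i]:=\{h\in H_j^\varnothing:\ t_i\text{ initially believes that }j\text{ believes }E^m_{-j}\text{ at }h\}\quad(j\ne i).$$
Type $t_i$ is *self-justifying* if it initially believes $E^m_{-i}[D[t_i]]$ for every $m$.

**Definition 4 (Refutation).** A context $T$ *refutes* a signature $D$ if there are $m$, $j$ and $h\in H_j^\varnothing\setminus D_j^m$ such that $E^m_{-j}[D]$ meets $S_{-j}(h)\times T_{-j}$.

Thus $T$ refutes $D$ if it contains a better explanation of some information set than $D$ admits.

**Example 1 (Continued).** Bob's narrow type reveals $D_a^m=D_b^m=\{\varnothing\}$ for all $m$, and it is self-justifying. This signature is refuted by any context with a type of Ann for which *In-Across* is a best reply.

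### 3.2 Correctness

We compare types by a qualitative criterion, adapted from bounded bisimulation in modal logic.

**Definition 5 (Similarity).** All types of a player are *$0$-similar*. Given $m$-similarity, an *$m$-cell* for $j$ is a set $\{s_{-j}\}\times\prod_{r\ne j}C_r$, where each $C_r\subseteq T_r^*$ is an $m$-similarity class. Two types of $j$ are *$(m+1)$-similar* if:

* they are $m$-similar;
* they have the same sequential best replies;
* at each $h\in H_j^\varnothing$, they give positive probability to the same $m$-cells.

By induction, there are finitely many $m$-similarity classes, and each is a Borel set defined by the first $m$ orders of beliefs. So types with the same first $m$ orders of beliefs are $m$-similar. Similar types need not agree on any numerical probability strictly between zero and one.

A *network* is a family $N=(N_i)_{i\in I}$ with $i\in N_i\subseteq I$. We draw an arrow from $i$ to $j$ when $j\in N_i$.

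**Definition 6 (Correctness).** A scenario is *correct along $N$* if $T_j^\heartsuit\subseteq T_j^i$ whenever $j\in N_i$. It is *$k$-correct along $N$* if, whenever $j\in N_i$, every real type of $j$ is $k$-similar to some type in $T_j^i$.

Correctness implies $k$-correctness for every $k$. Neither notion asks $i$ to give the truth positive probability at any information set. Neither asks $j$'s real types to satisfy RCSBR in $T^i$.

## 4 Characterization

### 4.1 What a Hierarchy Reveals

**Theorem 1 (Revelation).** *Let $T$ be a context and $t_i\in T_i$. Then $t_i$ satisfies RCSBR in $T$ if and only if $t_i$ is self-justifying and $T$ does not refute $D[t_i]$. In that case, $D(T)=D[t_i]$.*

The first condition concerns the hierarchy alone. The second can only become harder to meet as the context grows.

**Corollary 1.** *Let $t_i$ satisfy RCSBR in $T$, and let $T'$ be a context with $t_i\in T_i'$.*

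1. *If $T'\subseteq T$, then $t_i$ satisfies RCSBR in $T'$.*
2. *If $t_i$ satisfies RCSBR in $T'$, then $D(T')=D(T)$, and every type belonging to both contexts has the same level in both.*
3. *If $t_i$ does not satisfy RCSBR in $T'$, there is a first $m$ with $D^m(T')\ne D^m(T)$. For this $m$ we have $D^m(T)\subsetneq D^m(T')$, and the level of $t_i$ in $T'$ is $m$ or $m+1$.*

Parts 1 and 2 show how limited the non-monotonicity of RCSBR is. Shrinking a context can create a new RCSBR type only if it removes *all* the old ones.

**Corollary 2.** *Let $I=\{a,b\}$, and let each of $t_a$ and $t_b$ satisfy RCSBR in some context. There is one context in which both do if and only if $D[t_a]=D[t_b]$.*

### 4.2 Agreement

Consider two conditions on a network.

* **(C)** It is strongly connected.
* **(J)** Every set of $n-1$ players is contained in some $N_i$.

The complete network and a star with two-way links satisfy both. With two players, (J) is automatic. A directed cycle satisfies both for $n=3$, but violates (J) for $n\ge4$.

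Let
$$\kappa(\Gamma):=\sum_{j\in I}(|S_j|-1)+2.$$

**Theorem 2 (Agreement).** *Let $N$ satisfy (C) and (J). For every game $\Gamma$, the following hold.*

1. *If a scenario is correct along $N$, there is a single context that contains all real types and gives each the same level as her own context does.*
2. *A nonempty set is the play of a scenario that is $\kappa(\Gamma)$-correct along $N$ if and only if it is an MFSBRS. In particular, the play of such a scenario lies in one FSBRS.*

*Conversely, if $N$ violates (C) or (J), there are a game and a scenario, correct along $N$, whose play contains a profile that belongs to no FSBRS.*

### 4.3 Strong Rationalizability & Backward Induction

The classical foundation of strong rationalizability gives every player a complete context. It is enough to give one to a single player.

**Theorem 3.** *Let $\emptyset\ne O\subseteq I$, and suppose that every player outside $O$ has a directed path in $N$ to a member of $O$. Consider a scenario with $T^i=T^*$ for all $i\in O$.*

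1. *If it is correct along $N$, every real type that satisfies RCSBR in her own context satisfies RCSBR in $T^*$.*
2. *If it is $\kappa(\Gamma)$-correct along $N$, its play is contained in $SR^\infty$.*

*If some player has no such path, both conclusions fail for some game and some scenario that is correct along $N$ and has $T^i=T^*$ for all $i\in O$.*

With perfect information, conclusions about outcomes need less. Condition (J) can be dropped. The order depends only on the *depth* of the game, that is, the largest number of moves in a play.

**Theorem 4.** *Let $\Gamma$ have perfect information, no relevant ties, and depth $d\geq 1$. Consider a scenario that is $(d+2)$-correct along $N$, with play $M$.*

1. *If $N$ is strongly connected, there is one terminal history $z$ that is induced by every profile in $M$ and by every profile in $\mathrm{proj}_SR^\infty(T^i)$, for every $i$. It is the outcome of a pure Nash equilibrium.*
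2. *If every player either has the context $T^*$ or has a directed path to a player who does, every profile in $M$ induces the backward induction outcome.*

**Example 1 (Continued).** Ann's context contains Bob's real type, so one-sided correctness does not suffice. By Theorem 4, any scenario producing the path (*In*, *Stop*) has a player whose context excludes the truth.

## 5 Tightness

One might hope that a fixed number of orders suffices in all games, or that it is enough to entertain a type very close to the truth. Neither is the case.

**Proposition 1.** *For every odd $\kappa\ge7$, there are a two-player game $\Gamma$ with $\kappa(\Gamma)=\kappa$ and a scenario with one real type per player, such that:*

1. *Ann's context is $T^*$;*
2. *Bob's context is finite and contains a type with the same first $\kappa-5$ orders of beliefs as Ann's real type;*
3. *play is a single profile that belongs to no FSBRS.*

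*With the real types held fixed, Bob's context can also be chosen to meet any given neighborhood of Ann's real type.*

Each player has only one information set in these games. The required order therefore cannot be bounded by the number of information sets. Nor can it be bounded by the depth, once perfect information is dropped.

## 6 Discussion

### 6.1 On the Choice of a Closure

An analyst who starts from a hierarchy can embed it in many contexts, as Guarino and Ziegler (2022) emphasize. Corollary 1 shows what is at stake in this choice. A hierarchy satisfies RCSBR in *some* context if and only if it does so in the smallest context containing it. It satisfies RCSBR in *every* context containing it if and only if it does so in $T^*$. All contexts in which it satisfies RCSBR have the same signature.

### 6.2 On Finite Orders of Reasoning

The proofs that $k$-correctness restricts play, in Theorems 2–4, use only that the relevant real types have level at least $k$ in their own contexts. Thus $k$ orders of correctness and $k$ levels of reasoning suffice, with $k=\kappa(\Gamma)$ or $k=d+2$ as appropriate.

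### 6.3 On What Remains Assumed

Each player's context is belief-closed, and she judges all types by it. In this sense she treats it as shared, although it need not be. Belief-closedness is what makes a type carry its explanations into any context that contains it. Our results do not cover models in which players attribute contexts other than their own to their opponents.

## Appendix

## A Proofs

### A.1 Revelation

**Proof of Lemma 1.** The case $m=1$ is the definition. Assume the claim for $m$. A type in $T_j$ believes $S_{-j}\times T_{-j}$ at every $h$. So it believes $E^m_{-j}[D(T)]$ at $h$ if and only if it believes $R^m_{-j}(T)$ there.

If $R^m_{-j}(T)\ne\emptyset$, then $\varnothing\in D_j^m(T)$, and the two recursions impose the same conditions. If $R^m_{-j}(T)=\emptyset$, no type in $T_j$ initially believes $E^m_{-j}[D(T)]$, and both sides are empty at $m+1$. ∎

**Lemma 2 (Witnesses).** *Let $T$ be a context, $t_i\in T_i$ and $m\geq 1$. Suppose that $D^r[t_i]=D^r(T)$ for all $r<m$. Then:*

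* *(a) $D^m[t_i]\subseteq D^m(T)$;*
* *(b) equality holds if $t_i$ has level at least $m+2$ in $T$.*

*Proof.* The two signatures define the same event $E^m$.

(a) Let $h\in D_j^m[t_i]$. Then some $t_j\in T_j$ believes $E^m_{-j}$ at $h$. For $j=i$, take $t_i$ itself. For $j\ne i$, such a type exists because $t_i$ initially gives probability one both to $j$ having this belief and to $j$'s type lying in $T_j$. At $h$, type $t_j$ also believes $S_{-j}(h)\times T_{-j}$. The two events therefore meet, and Lemma 1 gives $h\in D_j^m(T)$.

(b) Let $h\in D_j^m(T)$. Every type of $j$ with level at least $m+1$ in $T$ believes $R^m_{-j}(T)\subseteq E^m_{-j}$ at $h$. If $j=i$, this applies to $t_i$. If $j\ne i$, then $t_i$ initially believes $R^{m+1}_{-i}(T)$, so it initially believes that $j$ believes $E^m_{-j}$ at $h$. In both cases $h\in D_j^m[t_i]$. ∎

**Proof of Theorem 1.** Suppose that $t_i$ satisfies RCSBR in $T$. Lemma 2(b) and induction give $D[t_i]=D(T)$. By Lemma 1, no context refutes its own signature. Also, $t_i$ initially believes each $R^m_{-i}(T)\subseteq E^m_{-i}[D(T)]$, so it is self-justifying.

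Conversely, suppose that $t_i$ is self-justifying and that $T$ does not refute $D[t_i]$. If the two signatures agree below $m$, Lemma 2(a) gives $D^m[t_i]\subseteq D^m(T)$. Non-refutation and Lemma 1 give the reverse inclusion. By induction, $D[t_i]=D(T)$.

Write $E^m:=E^m[D(T)]$. Type $t_i$ believes $E^m_{-i}$ at each $h\in D_i^m[t_i]$, by definition of that set. It believes $E^m_{-i}$ at $\varnothing$ because it is self-justifying. Hence $(s_i,t_i)\in E_i^m$ for all $m$ and all $s_i\in\rho_i(t_i)$. By Lemma 1, $t_i$ satisfies RCSBR in $T$. ∎

**Proof of Corollary 1.** Part 1 holds because a subset of a context that does not refute $D[t_i]$ cannot refute it. For Part 2, both signatures equal $D[t_i]$, and Lemma 1 applies.

In Part 3, the signatures differ by Lemma 1. Since $D[t_i]=D(T)$, Lemma 2(a) applied to $T'$ gives the inclusion at the first difference $m$. The two signatures define the same $E^m$, so the level of $t_i$ in $T'$ is at least $m$. By Lemma 2(b), it is less than $m+2$. ∎

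**Proof of Corollary 2.** Necessity follows from Theorem 1. For sufficiency, let $t_a$ and $t_b$ satisfy RCSBR in $T$ and $T'$, respectively, and reveal the same $D$. Then $(T_a\cup T_a')\times(T_b\cup T_b')$ is a context. With two players, a refutation involves a single type, which lies in $T$ or in $T'$. So this context does not refute $D$, and Theorem 1 applies to both types. ∎

### A.2 Comparing Contexts

**Lemma 3.**

* *(a) For any signature $D$, whether $(s_j,t_j)\in E_j^m[D]$ depends only on $s_j$ and the $m$-similarity class of $t_j$.*
* *(b) If $t_j$ and $t_j'$ are $k$-similar, then $D^m[t_j]=D^m[t_j']$ for all $m\le k-2$.*
* *(c) Let $T$ be a context, and let $t_j$ be $(m+1)$-similar to a type in $T_j$. Then $t_j$ believes, at every $h$, that the type of each $r\neq j$ is $m$-similar to a type in $T_r$.*

*Proof.* A type believes a union of $m$-cells at $h$ if and only if it gives probability zero to each of the finitely many other $m$-cells. This depends only on its $(m+1)$-similarity class.

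Part (a) follows from this observation by induction, since $1$-similar types have the same best replies.

For (b), suppose that the revealed signatures agree below $m\le k-2$, so that they define the same $E^m$. By (a), whether a type believes $E^m$ about its opponents at $h$ depends only on its $(m+1)$-similarity class. Hence whether a type initially believes that an opponent does so depends only on its $(m+2)$-similarity class. So the revealed signatures agree at $m$.

For (c), the event in question is a union of $m$-cells that contains $S_{-j}\times T_{-j}$. Every type in $T_j$ believes it at every $h$, and therefore so does $t_j$. ∎

**Lemma 4.** *Consider a scenario that is $k$-correct along $N$, and let $1\le m\le k-2$.*

* *(a) If $N$ is strongly connected, $D^m(T^i)$ does not depend on $i$.*
* *(b) If every player has the context $T^*$ or a directed path to a player who does, then $D^m(T^i)=D^m(T^*)$ for all $i$.*

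*Proof.* We argue by induction on $m$. In either case, the induction hypothesis implies that all the signatures $D(T^i)$ agree below $m$. We claim that
$$j\in N_i\quad\Longrightarrow\quad D^m(T^j)\subseteq D^m(T^i).\tag{1}$$
Take a real type $t_j$ of level at least $k$ in $T^j$, and a $k$-similar type $t_j'\in T_j^i$. Lemmas 3(b) and 2(b) give
$$D^r[t_j']=D^r[t_j]=D^r(T^j)\quad\text{for all }r\le m.$$
In particular, $D^r[t_j']=D^r(T^i)$ for $r<m$. Lemma 2(a), applied to $t_j'$ in $T^i$, proves (1).

In case (a), applying (1) along directed paths gives inclusions in both directions between any two players.

In case (b), it gives $D^m(T^*)\subseteq D^m(T^i)$. The reverse inclusion follows from Lemma 1, because $T^i\subseteq T^*$ and the two signatures define the same $E^m$. ∎

### A.3 Proof of Theorem 2

**Part 1.** By Lemma 4(a), applied for every $k$, all contexts $T^i$ have the same signature $D$. For $l\in I$, let
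$$Y^l:=\bigcap_{i:\,l\in N_i}T^i.$$
This set contains the real types of $l$, so it is a context. Define $T^\circ$ by $T_j^\circ:=\bigcup_lY_j^l$. Then $T^\circ$ is a context containing all real types.

Consider a profile $(t_r)_{r\ne j}\in T^\circ_{-j}$, with $t_r\in Y_r^{l_r}$. By (J), some $N_i$ contains all the players $l_r$. The profile then lies in $T^i_{-j}$. Since no $T^i$ refutes $D$, neither does $T^\circ$.

A real type that satisfies RCSBR in her own context is self-justifying and reveals $D$. By Theorem 1, it satisfies RCSBR in $T^\circ$, and $D(T^\circ)=D$. Lemma 1 gives the equality of levels.

**Part 2, necessity.** Let $k:=\kappa(\Gamma)$. By Lemma 4(a), $D^m:=D^m(T^i)$ does not depend on $i$ for $m\le k-2$. Hence $E^m:=E^m[D(T^i)]$ does not depend on $i$ for $m\le k-1$.

For $j,l\in I$, let $X_j^m(l)$ be the set of types in $T_j^*$ that have an $m$-similar type in $T_j^i$ for every $i$ with $l\in N_i$. Let $X_j^m:=\bigcup_lX_j^m(l)$. These sets are unions of similarity classes and decrease in $m$. By $k$-correctness, $T_l^\heartsuit\subseteq X_l^k(l)$.

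Set $Q^0:=S$ and, for $1\le m\le k-1$,
$$Q_j^m:=\{s_j:\ (s_j,t_j)\in E_j^m\text{ for some }t_j\in X_j^m\}.$$
Then $\emptyset\ne M\subseteq Q^{k-1}\subseteq\dots\subseteq Q^0$.

*Claim. Let $0\le m\le k-2$, $(s_j,t_j)\in E_j^{m+1}$ and $t_j\in X_j^{m+1}$. Then the first-order CPS of $t_j$ strongly believes $Q^m_{-j}$, and $s_j\in\rho_j(t_j)\subseteq Q_j^{m+1}$.*

The assertion about best replies follows from the definitions. The assertion about strong belief is trivial for $m=0$. So let $m\ge1$, and let $h\in H_j^\varnothing$ and $s_{-j}\in Q^m_{-j}\cap S_{-j}(h)$.

For each $r\ne j$, choose $l_r$ and $t_r\in X_r^m(l_r)$ with $(s_r,t_r)\in E_r^m$. By (J), one set $N_i$ contains all the $l_r$. Each $t_r$ therefore has an $m$-similar type $t_r'\in T_r^i$. By Lemma 3(a), $(s_r,t_r')\in E_r^m$. Lemma 1 gives $h\in D_j^m(T^i)=D_j^m$. Hence $t_j$ believes $E^m_{-j}$ at $h$.

Next, $t_j\in X_j^{m+1}(l)$ for some $l$. Apply Lemma 3(c) to each context $T^{i'}$ with $l\in N_{i'}$. It shows that $t_j$ believes $S_{-j}\times\prod_{r\ne j}X_r^m(l)$ at $h$. The intersection of this event with $E^m_{-j}$ projects into $Q^m_{-j}$. This proves the Claim.

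The number $\sum_j|Q_j^m|$ lies between $n$ and $\sum_j|S_j|$. It can therefore fall at most $\sum_j(|S_j|-1)=k-2$ times in the $k-1$ steps from $Q^0$ to $Q^{k-1}$. So $F:=Q^m=Q^{m+1}$ for some $m\le k-2$. By the Claim, $F$ is an FSBRS, and it contains $M$.

Finally, each $s_j\in M_j$ is a best reply for a real type $t_j$ that satisfies RCSBR in $T^j$. The Claim applies to this type, and $\rho_j(t_j)\subseteq M_j$. Thus $M$ is an MFSBRS.

**Part 2, sufficiency.** We use the construction of Battigalli and Friedenberg (2012), as do Guarino and Ziegler (2022). Let $M\subseteq F$ be as in Definition 1, with $M\ne\emptyset$. For each $j$ and $s\in F_j$, choose a CPS $\mu^s$ that strongly believes $F_{-j}$ and satisfies $s\in\rho_j(\mu^s)\subseteq F_j$. If $s\in M_j$, choose it so that $\rho_j(\mu^s)\subseteq M_j$.

Fix maps $f_r:S_r\to F_r$ that are the identity on $F_r$. Give $j$ one type $\tau_s$ for each $s\in F_j$. Its CPS is the image of $\mu^s$ under
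$$s_{-j}\mapsto\big(s_{-j},(\tau_{f_r(s_r)})_{r\ne j}\big).$$
The rational strategy-type pairs project onto $F$, and every type believes them at every information set that they allow. So $R^2=R^1$, and all types satisfy RCSBR.

Give every player this context, and let the real types of $j$ be the $\tau_s$ with $s\in M_j$. This scenario is correct along every network, and its play is $M$.

**Failure of (C).** There is a nonempty proper subset $A\subset I$ with $N_i\subseteq A$ for all $i\in A$. Use the game in Figure 1, with Bob in $A$, Ann outside $A$, and all other players inactive. Extend the narrow context by one type for each inactive player, believing (*Out*, *Stop*).

Give each member of $A$ this context and her type in it. Give every other player the context $T^*$ and a real type that satisfies RCSBR there, which exists by (F1). The scenario is correct along $N$. Ann plays *In-Across* and Bob plays *Stop*. As in Example 1, this profile is in no FSBRS.

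**Failure of (J).** There is a player $p$ such that no $N_i$ contains $I\setminus\{p\}$. Fix $q\ne p$.

At the initial history, all players move simultaneously. Player $p$ chooses $\ell$ or $r$. Each $j\ne p$ chooses *Stay* or *Go*, and $q$ has a third action, *Bad*. If $p$ chose $r$ and nobody chose *Stay*, then $p$ chooses $x$ or $y$ at an information set $h$, without learning whether $q$ chose *Go* or *Bad*. Otherwise the game ends.

Each $j\ne p$ gets $1$ from *Stay* against $\ell$, $1$ from *Go* against $r$, $-1$ from *Bad*, and $0$ otherwise. Player $p$ gets $0$ unless she reaches $h$ and chooses $y$. In that case she gets $1$ if $q$ chose *Bad*, and $-1$ if $q$ chose *Go*.

Define a type $\tau$ of $p$, and types $\sigma_j$ and $\gamma_j$ of each $j\ne p$.

* Type $\tau$ initially believes $(\textit{Stay},\sigma_j)$ for all $j\neq p$. At $h$ it believes that the types are the $\sigma_j$, that $q$ chose *Bad*, and that the others chose *Go*. Its best replies are $\ell$ and $ry$.
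* Type $\sigma_j$ believes $(\ell,\tau)$, and $(\textit{Stay},\sigma_{j'})$ for each other opponent $j'$. Its best reply is *Stay*.
* Type $\gamma_j$ believes $(ry,\tau)$, and $(\textit{Stay},\sigma_{j'})$ for each other opponent $j'$. Its best reply is *Go*.

The real types are $\tau$ and the $\gamma_j$. Context $T^i$ consists of $\tau$, all the $\sigma_j$, and those $\gamma_j$ with $j\in N_i\setminus\{p\}$. So correctness along $N$ holds.

In each $T^i$, some $j\ne p$ has only the type $\sigma_j$, so no rational profile of $p$'s opponents allows $h$. Every type initially believes that its opponents are rational. Hence all types satisfy RCSBR in $T^i$, and play contains the profile in which $p$ plays $ry$ and everyone else plays *Go*.

An FSBRS containing this profile would allow $h$ and would exclude the dominated action *Bad*. Player $p$ would then believe *Go* at $h$, where $y$ is not optimal. So there is no such FSBRS. ∎

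### A.4 Proof of Theorem 3

Under correctness, Lemma 4(b) gives $D(T^i)=D(T^*)$ for every $i$. Lemma 1 then proves Part 1.

For Part 2, let $k=\kappa(\Gamma)$. The signatures agree with $D(T^*)$ up to $k-2$, so $R^{k-1}(T^i)\subseteq R^{k-1}(T^*)$ coordinatewise. By (F1), $M\subseteq SR^{k-1}$. The decreasing sequence $SR^m$ is constant from its first repetition on, and its terms are nonempty. Hence $SR^{k-1}=SR^\infty$.

For the last assertion, let $A$ be the set of players outside $O$ with no path to $O$. No arrow leaves $A$. In the scenario used above for the failure of (C), all members of $O$ have the context $T^*$. Bob plays *Stop*, which is not strongly rationalizable. ∎

### A.5 Proof of Theorem 4

Steps 1 and 2 adapt the unravelling argument used for common contexts by Battigalli and Friedenberg (2012).

Let $T$ be a context in which some type has level at least $d+2$. Put $P^0(T):=S$ and $P^m(T):=\mathrm{proj}_SR^m(T)$. These product sets decrease in $m$ and are nonempty for $m\le d+1$. Each strategy in $P_j^{m+1}(T)$ is a sequential best reply to a CPS that strongly believes $P^m_{-j}(T)$.

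*Step 1: all profiles in $P^d(T)$ induce the same terminal history $z(T)$.*

Let the *height* of a history be the largest number of moves remaining after it. We show by induction that two profiles in $P^m(T)$ that reach a common history of height at most $m$ induce the same terminal history. This is trivial for $m=0$.

Let $s,s'\in P^{m+1}(T)$ reach a nonterminal history $x$ of height at most $m+1$, where $j$ moves. Let them induce $z$ and $z'$. If they prescribe the same action at $x$, the induction hypothesis gives $z=z'$.

Suppose they do not. A CPS justifying $s_j$ believes $P^m_{-j}(T)$ at $x$. By the induction hypothesis, against every element of $P^m_{-j}(T)\cap S_{-j}(x)$, strategy $s_j$ induces $z$ and $s_j'$ induces $z'$. So $u_j(z)\ge u_j(z')$. By symmetry the two payoffs are equal, which is a relevant tie. This contradiction completes the induction. The initial history has height $d$, so Step 1 follows.

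*Step 2: $z(T)$ is a pure Nash outcome.*

Let $j$ move at a history $x$ on the path $z(T)$, and let $c$ be an action that leaves the path there. Let $v_j(x,c)$ be the value to $j$ of the ensuing subgame when her opponents jointly minimize her payoff. By backward induction in this zero-sum game, both sides have pure optimal strategies.

A strategy in $P_j^{d+1}(T)$ is optimal at $x$ under a belief concentrated on $P^d_{-j}(T)$, against which it earns $u_j(z(T))$. Hence $u_j(z(T))\ge v_j(x,c)$.

The subgames following the different pairs $(x,c)$ are disjoint. Consider a profile that follows $z(T)$ and, in each such subgame, has the opponents hold the deviator to her value. It is a Nash equilibrium.

*Step 3: if $T$ and $T'$ are two such contexts and $D^d(T)=D^d(T')$, then $z(T)=z(T')$.*

Suppose that the two paths diverge at $x$, where $j$ moves. Suppose first that some $r\ne j$ moves at a history $y$ after $x$ on $z(T)$. Then $y\in D_r^d(T)=D_r^d(T')$. So some strategy in $P_j^d(T')$ allows $y$, and therefore departs from $z(T')$ at $x$. This contradicts Step 1 for $T'$. The same argument applies with $T$ and $T'$ exchanged.

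Hence only $j$ moves on either path from $x$ onward. At $x$ she can secure either terminal history, and she strictly prefers one of them. No sequential best reply follows the other, which is a contradiction.

*Step 4: conclusion.*

Under strong connectivity, Lemma 4(a) with $k=d+2$ and Step 3 show that $z:=z(T^i)$ does not depend on $i$. Every profile in $\mathrm{proj}_SR^\infty(T^i)\subseteq P^d(T^i)$ induces $z$. Every $s_i\in M_i\subseteq P_i^d(T^i)$ follows $z$, so every profile in $M$ induces $z$. With Step 2, this proves Part 1.

In Part 2, Lemmas 4(b) and 1 give $M\subseteq P^d(T^*)$. By (F1) and (F2), $z(T^*)$ is the backward induction outcome. ∎

### A.6 Proof of Proposition 1

Let $L:=\kappa-4$, which is odd and at least $3$.

*The game.* Ann chooses *Out*, which ends the game, or one of $A,x_0,x_2,\dots,x_{L-1}$. In the latter case Bob moves at a single information set $h$ and chooses one of $G,x_1,x_3,\dots,x_L$. Thus $\kappa(\Gamma)=|S_a|+|S_b|=L+4$.

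Ann gets $1$ from *Out*. She gets $2$ from $A$ against $G$, and $2$ from $x_r$ against $x_{r-1}$ for even $r\ge2$. Bob gets $1$ from $G$ against $A$, and $1$ from $x_r$ against $x_{r-1}$ for odd $r$. All other payoffs are $0$.

*No FSBRS contains $(A,x_L)$.* Suppose that $F$ does. Then $F_a$ allows $h$, so Bob's justifying CPSs believe $F_a$ at $h$. Bob can earn a positive expected payoff under any belief at $h$. Hence $x_r\in F_b$ implies $x_{r-1}\in F_a$. Ann can secure $1$, so $x_r\in F_a$ with $r\ge2$ implies $x_{r-1}\in F_b$. Descending from $x_L$ gives $x_0\in F_a$. But $x_0$ is strictly dominated by *Out*.

*Ann's real type.* Let $\alpha$ believe $(G,\gamma)$, and let $\gamma$ believe $(A,\alpha)$ both initially and at $h$. By induction on the level, these types satisfy RCSBR in every context that contains them. Give Ann the real type $\alpha$ and the context $T^*$. She plays $A$.

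*Bob's context.* It consists of the following types. Where only one belief is listed, it is held both initially and at the player's information set.

* Ann's type $o$ believes $(x_L,\tau_L)$. Its best reply is *Out*.
* For $1\le r\le L-1$, the owner of $x_r$ has a type $\tau_r$ that believes $(x_{r-1},\tau_{r-1})$, where $\tau_0:=o$. Its best reply is $x_r$.
* Bob's real type $\tau_L$ initially believes $(\textit{Out},o)$, and believes $(x_{L-1},\tau_{L-1})$ at $h$. Its best reply is $x_L$.
* For $1\le r\le L-1$, Ann's type $\alpha_r$ believes $(G,\gamma_{r-1})$ and Bob's type $\gamma_r$ believes $(A,\alpha_{r-1})$, where $\alpha_0:=o$ and $\gamma_0:=\tau_L$. Their best replies are $A$ and $G$.

The pairs $(x_0,o)$, $(A,o)$ and $(G,\tau_L)$ are irrational. By induction, $\tau_r$, $\alpha_r$ and $\gamma_r$ have level exactly $r$ for $1\le r\le L-1$. So $h\in D_b^m(T^b)$ if and only if $m\le L-1$.

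For these $m$, type $\tau_L$ believes $R_a^m(T^b)$ at $h$. Moreover, each of $o$ and $\tau_L$ initially believes the other together with its best reply. By induction on the level, both satisfy RCSBR in $T^b$. Play is therefore $(A,x_L)$.

By induction on $r$, the types $\alpha_r$ and $\gamma_r$ have the same first $r$ orders of beliefs as $\alpha$ and $\gamma$, respectively. So $\alpha_{L-1}$ agrees with $\alpha$ up to order $L-1=\kappa-5$.

*Approximation.* For $\varepsilon\in(0,1)$, add two types to Bob's context. Type $\alpha^\varepsilon$ gives probability $1-\varepsilon$ to $(G,\gamma^\varepsilon)$ and probability $\varepsilon$ to $(G,\tau_L)$. Type $\gamma^\varepsilon$ believes $(A,\alpha^\varepsilon)$. Their levels are $1$ and $2$, so the preceding argument is unchanged. As $\varepsilon\to0$, every finite order of the beliefs of $\alpha^\varepsilon$ converges to that of $\alpha$. Hence $\alpha^\varepsilon\to\alpha$ in $T_a^*$. ∎
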